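# Higher-order bias networks of neuronal sequences: optimal margins and lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias network of a neuronal sequence records which neuron of each pair tends to fire first. Roth showed that every oriented graph is a bias network, and a theorem of Moon and Moser shows that on $n$ neurons the number of spikes needed has order $n^2/\log n$. We extend both results to biases of higher order. The order-$k$ bias network records, for each set of $k$ neurons, the ordering (if there is a unique one) that is most strongly favored over its reverse. For fixed $k$ and large $n$, every such network is possible if and only if $k$ is even.

For fixed even $k$, the largest margin with which all networks can be realized has order $n^{-\binom k2}$. If the margin is relaxed to $n^{-\binom k2}/R$, with $R$ between a large constant and $n$, then the number of spikes needed has order $n^k/\log R$. For pairwise networks we also find the leading constant: as $R\to\infty$, this number is $(1+o(1))\,n^2/(2\log_3R)$. Finally, one sequence can give every set of even size a prescribed most likely ordering.

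## 1. Sequential information and bias networks

### 1.1 Neuronal sequences

Hippocampal neurons that fire in some order while an animal runs can fire again while it rests, in the same order or in the reverse order [1]. Recordings of these events are noisy, and a neuron may spike many times in one event. To describe such data, Roth [2] measured the tendency of each neuron to precede each other neuron and collected these tendencies in a digraph, the bias network. He proved that every oriented graph arises in this way [2, Section 3.4].

The same question has been studied in other language. Moon and Moser [3], comparing teams of players, showed that every oriented graph on $n$ vertices can be generated and that the number of players needed (spikes, for us) has order $n^2/\log n$. Their theorem parallels the work of McGarvey [4], Stearns [5], and Erdős and Moser [6] on majority voting. Further constructions, phrased in terms of dice, appear in [7] and [8].

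All of these results concern pairs. For larger sets, Babson et al. [9] bounded the dimension of the set of laws obtained by ranking independent random variables, and Turvey [10] showed that their bound is exact. Gavenčiak, Haeupler, and Rozhoň [11] studied sequences in which all orderings are equally likely. Here we ask which preferences can be prescribed on larger sets, how strong they can be, and how many spikes they require.

### 1.2 Bias networks of higher order

The set of neurons is $[n]$. A *sequence* $\mathbf s$ is a finite list of neurons, its entries are *spikes*, and its reverse is $\mathbf s^T$. Juxtaposition denotes concatenation, and $i^m$ is a run of $m$ spikes of neuron $i$. A *template of order $k$* is a list of $k$ distinct neurons. Logarithms are natural unless a base is shown.

For a template $\mathbf v=v_1\cdots v_k$, let $c_{\mathbf v}(\mathbf s)$ count the subsequences of $\mathbf s$ equal to $\mathbf v$. In particular, $c_i(\mathbf s)$ is the spike count of $i$. Whenever we speak of biases, we assume that every neuron spikes, and we put
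$$
b_{\mathbf v}=\frac{c_{\mathbf v}}{c_{v_1}\cdots c_{v_k}},\qquad \beta_{\mathbf v}=b_{\mathbf v}-b_{\mathbf v^T}.
$$
The probability bias $b_{\mathbf v}$ comes from [2, Section 2.4]. It is the chance that independently and uniformly chosen spikes of $v_1,\dots,v_k$ occur in that order. The skew bias $\beta_{\mathbf v}$ compares forward firing with reverse firing. In [2] it is defined only for $k=2$.

**Definition 1.1.** Let $2\le k\le n$. An *order-$k$ network* is a set of order-$k$ templates containing at most one ordering of each set of $k$ neurons. The *order-$k$ bias network* $G_k(\mathbf s)$ consists of the order-$k$ templates $\mathbf v$ such that $\beta_{\mathbf v}(\mathbf s)>\beta_{\mathbf u}(\mathbf s)$ for every other ordering $\mathbf u$ of the same neurons.

There are $(k!+1)^{\binom nk}$ networks of order $k$. Those of order $2$ are the oriented graphs, and $G_2(\mathbf s)$ is Roth's bias network. A very weak preference would be lost in noise, so we also keep track of strength.

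**Definition 1.2.** A sequence $\mathbf s$ *realizes* an order-$k$ network $H$ *with margin* $\epsilon\ge0$ if

1. $G_k(\mathbf s)=H$;
2. $\beta_{\mathbf v}-\beta_{\mathbf u}\ge2\epsilon$ whenever $\mathbf v\in H$ and $\mathbf u$ is another ordering of the same neurons;
3. $\beta_{\mathbf u}=0$ whenever $\mathbf u$ orders a $k$-set that has no ordering in $H$.

Let $\ell_k(n,\epsilon)$ be the least $\ell$ such that every order-$k$ network is realized with margin $\epsilon$ by a sequence of length at most $\ell$. If there is no such $\ell$, put $\ell_k(n,\epsilon)=\infty$.

For $k=2$, this asks for the correct bias network with $\beta_{ij}\ge\epsilon$ on each edge. Roth's theorem says that $\ell_2(n,0)<\infty$, and the theorem of Moon and Moser says that $\ell_2(n,0)=\Theta(n^2/\log n)$.

**Question 1.3.** When is $\ell_k(n,\epsilon)$ finite, and how large is it?

The answer is governed by the quantity
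$$
R=\min\Big\{n,\ \frac1{\epsilon\, n^{\binom k2}}\Big\},
$$
where $R=n$ if $\epsilon=0$.

**Theorem 1.4.** *Let $k\ge2$ be even. For every $n\ge k$, every order-$k$ network is the order-$k$ bias network of a sequence. Moreover, there is a constant $K=K(k)>1$ such that the following hold for all $n\ge K$ and $\epsilon\ge0$.*

1. *If $\epsilon\ge Kn^{-\binom k2}$, then $\ell_k(n,\epsilon)=\infty$.*
2. *If $\epsilon\le K^{-1}n^{-\binom k2}$, then*
$$
\frac{n^k}{K\log R}\le \ell_k(n,\epsilon)\le \frac{Kn^k}{\log R}.
$$

The parity assumption is necessary. For fixed odd $k$, the proportion of networks that are bias networks tends to zero as $n\to\infty$ (Proposition 3.2). In the pairwise case we can determine the leading constant.

**Theorem 1.5.** *Let $k=2$, so that $R=\min\{n,1/(\epsilon n)\}$. As $R\to\infty$, uniformly in $n$ and $\epsilon$,*
$$
\ell_2(n,\epsilon)=(1+o(1))\,\frac{n^2}{2\log_3R}.
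$$

For instance, for fixed $0<\alpha\le1$, asking for margin $n^{-1-\alpha}$ multiplies the required length by $1/\alpha+o(1)$.

If we give up control of length and margin, we can treat all orders at once and work with the probability biases themselves.

**Theorem 1.6.** *For each $S\subseteq[n]$ with $|S|\ge2$, choose an ordering $\mathbf v_S$ of $S$. There is a sequence such that $b_{\mathbf v_S}>b_{\mathbf u}$ for every such $S$ and every other ordering $\mathbf u$ of $S$, except possibly when $|S|$ is odd and $\mathbf u=\mathbf v_S^T$.*

### 1.3 Summary of paper

Section 2 contains the constructions. Section 3 shows that they are optimal and completes the proofs of Theorems 1.4 and 1.5. Its main step is to examine a sequence at $k-1$ time scales, retaining biases of lower order at each finer scale. The information lost has size $O(n^{-1}n^{-2}\cdots n^{-(k-1)})$ on a typical $k$-set, which accounts for the exponent $\binom k2$. Section 4 proves Theorem 1.6.

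## 2. Building sequences

### 2.1 Switches

It is convenient to store all bias counts in one object. Fix $2\le k\le n$. Let $\mathcal A_k$ be the real algebra with a basis element $x_{\mathbf v}$ of degree $j$ for each template $\mathbf v$ of order $j\le k$, the empty template giving the identity. The product $x_{\mathbf u}x_{\mathbf v}$ is $x_{\mathbf{uv}}$ if $\mathbf{uv}$ is a template of order at most $k$, and is zero otherwise. For $\mathbf s=s_1\cdots s_\ell$, define
$$
\Phi(\mathbf s)=(1+x_{s_1})\cdots(1+x_{s_\ell})=\sum_{\mathbf v}c_{\mathbf v}(\mathbf s)\,x_{\mathbf v}.
$$
This is a truncation of the classical Magnus transform [12, Chapter 6]. Write $\overline{\mathbf s}=\sum_ic_i(\mathbf s)x_i$ for its part of degree one.

Reversing templates defines a linear map $A\mapsto A^T$ with $(AB)^T=B^TA^T$. We have
$$
\Phi(\mathbf s\mathbf s')=\Phi(\mathbf s)\Phi(\mathbf s')\qquad\text{and}\qquad \Phi(\mathbf s^T)=\Phi(\mathbf s)^T.
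$$
As usual, $[A,B]=AB-BA$.

**Definition 2.1.** Let $\Lambda\in\mathcal A_k$ be homogeneous of degree $j\ge1$, possibly zero. A pair of sequences $(\mathbf p,\mathbf q)$ is a *degree-$j$ switch for $\Lambda$* if $\Phi(\mathbf p)-\Phi(\mathbf q)-\Lambda$ has only terms of degree greater than $j$. Its *load* is the largest spike count of a neuron in either sequence.

Replacing $\mathbf q$ by $\mathbf p$ thus changes the order-$j$ counts by $\Lambda$ and preserves the counts of lower order. The next lemma builds new switches from old ones. The pair $(\mathbf{pzq},\mathbf{qzp})$ in its proof comes from the identities for nilpotent semigroups of Mal'cev [13] and of Neumann and Taylor [14].

**Lemma 2.2.** *Let $(\mathbf p,\mathbf q)$ and $(\mathbf p',\mathbf q')$ be degree-$j$ switches for $\Lambda$ and $\Lambda'$.*

1. *The pairs $(\mathbf q,\mathbf p)$ and $(\mathbf p\mathbf p',\mathbf q\mathbf q')$ are degree-$j$ switches for $-\Lambda$ and $\Lambda+\Lambda'$.*
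2. *If $j<k$ and $\mathbf z$ is any sequence, then $(\mathbf{pzqqp},\,\mathbf{qzppq})$ is a degree-$(j+1)$ switch for $[\Lambda,\overline{\mathbf z}]$.*

*Proof.* Denote images under $\Phi$ by capital letters. Each has constant term $1$, so part 1 follows from $PP'-QQ'=(P-Q)P'+Q(P'-Q')$.

For part 2, put $E=P-Q$. Then $PZQ-QZP=EZQ-QZE$. Both $ZQ$ and $QZ$ equal $1+\overline{\mathbf z}+\overline{\mathbf q}$ plus terms of degree at least two. Hence $(\mathbf{pzq},\mathbf{qzp})$ is a degree-$(j+1)$ switch for $[\Lambda,\overline{\mathbf z}+\overline{\mathbf q}]$. Taking $\mathbf z$ empty and exchanging the two sequences shows that $(\mathbf{qp},\mathbf{pq})$ is a degree-$(j+1)$ switch for $-[\Lambda,\overline{\mathbf q}]$. Combine these two switches by part 1. ∎

**Example 2.3.** Take $\mathbf p=1$, $\mathbf z=2$, and $\mathbf q$ empty. We get the switch $(121,211)$ for $[x_1,x_2]$. Indeed, $(c_{12},c_{21})$ is $(1,1)$ for the first sequence and $(0,2)$ for the second.

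For a template $\mathbf v$ of order $j$, write
$$
\langle\mathbf v\rangle=[\cdots[[x_{v_1},x_{v_2}],x_{v_3}],\dots,x_{v_j}].
$$
We want switches of small load for large multiples of sums of these brackets. Fix an integer $t\ge1$ with $t2^t\le n$, put $g=\lceil n/t\rceil$, and define
$$
N_2=4g,\qquad W_2=\lceil g/2^t\rceil,\qquad N_{j+1}=5nN_j,\qquad W_{j+1}=nN_jW_j.
$$
The base case below sorts neurons by their pattern on a small group, a device familiar from Lupanov's work on circuits [15].

**Lemma 2.4.** *Let $2\le j\le k$, and let $\mathcal T$ be any set of order-$j$ templates. There is a degree-$j$ switch for $W_j\sum_{\mathbf v\in\mathcal T}\langle\mathbf v\rangle$ with load at most $N_j$.*

*Proof.* Suppose first that $j=2$. Partition $[n]$ into $g$ groups of size at most $t$. For a group $A$ and a subset $B\subseteq A$, let $\mathbf p_{A,B}$ contain one spike of each neuron $l$ for which
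$$
\{i\in A:(l,i)\in\mathcal T\}=B,
$$
and let $\mathbf z_B$ contain $W_2$ spikes of each neuron of $B$. By Lemma 2.2 with $\mathbf q$ empty, the pair $(\mathbf p_{A,B}\mathbf z_B\mathbf p_{A,B},\ \mathbf z_B\mathbf p_{A,B}\mathbf p_{A,B})$ is a degree-$2$ switch for $[\overline{\mathbf p}_{A,B},\overline{\mathbf z}_B]$. Concatenating over all $A$ and $B$ gives a switch for the required sum.

A neuron appears in exactly one $\mathbf p_{A,B}$ for each $A$, and in at most $2^t$ of the $\mathbf z_B$. Since $2^t\le g$, the load is at most $2g+2^tW_2\le4g$.

Now assume the lemma for some $j<k$, and let $\mathcal T$ consist of templates of order $j+1$. For each neuron $i$, take the switch for the set $\{\mathbf v:\mathbf vi\in\mathcal T\}$ and apply Lemma 2.2(2) with $\mathbf z=i^{nN_j}$. Concatenating these $n$ switches gives a switch for $nN_jW_j\sum_{\mathbf u\in\mathcal T}\langle\mathbf u\rangle$. Its load is at most $n\cdot4N_j+nN_j=N_{j+1}$. ∎

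### 2.2 Networks of even order

A single bracket favors many orderings equally. Two brackets suffice to single out one ordering and its reverse. For an order-$k$ template $\mathbf v$ and an order-$k$ network $H$, put
$$
\Lambda_{\mathbf v}=\langle\mathbf v\rangle+(-1)^{k-1}\langle\mathbf v^T\rangle,\qquad \Lambda_H=\sum_{\mathbf v\in H}\Lambda_{\mathbf v}.
$$

**Lemma 2.5.** *The element $\Lambda_{\mathbf v}$ involves only orderings of the neurons of $\mathbf v$. The coefficient of $x_{\mathbf v}$ is $2$, that of $x_{\mathbf v^T}$ is $2(-1)^{k-1}$, and all others lie in $\{-1,0,1\}$. Also, $\Lambda_{\mathbf v}^T=(-1)^{k-1}\Lambda_{\mathbf v}$.*

*Proof.* To expand $\langle\mathbf v\rangle$, start with $v_1$ and place $v_2,\dots,v_k$ in turn at the right or left end, with a factor $-1$ for each placement at the left. Different choices give different orderings. The ordering $\mathbf v$ has coefficient $1$, the ordering $\mathbf v^T$ has coefficient $(-1)^{k-1}$, and every ordering obtained has $v_k$ at an end.

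The orderings in $\langle\mathbf v^T\rangle$ grow in the same way from $v_k$. They have $v_k$ at an end only if all placements are on one side. Thus the two expansions share only $\mathbf v$ and $\mathbf v^T$, which gives the stated coefficients. The last assertion follows from $[A,B]^T=-[A^T,B^T]$. ∎

**Lemma 2.6.** *For $k$ of either parity and every order-$k$ network $H$, there are sequences $\mathbf p$ and $\mathbf q$, each with exactly $2N_k$ spikes of every neuron, such that $\Phi(\mathbf p)=\Phi(\mathbf q)+W_k\Lambda_H$.*

*Proof.* Apply Lemma 2.4 to $H$ and to $\{\mathbf v^T:\mathbf v\in H\}$. Lemma 2.2(1) then gives a degree-$k$ switch for $W_k\Lambda_H$ with load at most $2N_k$. The stated equality holds because $\mathcal A_k$ has no terms of higher degree.

Since $k\ge2$, the two sequences have the same spike counts, so a common prefix can raise all counts to $2N_k$. This preserves the equality, because $\Phi(\mathbf y)\Lambda_H=\Lambda_H$ for every sequence $\mathbf y$. ∎

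**Proposition 2.7.** *Let $k$ be even. There is a constant $\gamma=\gamma(k)>0$ with the following property. If $n\ge k$ and $t\ge1$ is an integer with $t2^t\le n$, then every order-$k$ network is realized with margin $\gamma2^{-t}n^{-\binom k2}$ by a sequence of length at most $32\cdot5^{k-2}n^k/t$.*

*Proof.* Take $\mathbf p$ and $\mathbf q$ from Lemma 2.6 and let $\mathbf s=\mathbf p\mathbf q^T$. Then
$$
\Phi(\mathbf s)=\Phi(\mathbf q)\Phi(\mathbf q)^T+W_k\Lambda_H.
$$
Reversal fixes the first term and, since $k$ is even, negates the second. Every neuron spikes $4N_k$ times in $\mathbf s$. Summing over templates $\mathbf u$ of order $k$, we therefore have
$$
\sum_{\mathbf u}\beta_{\mathbf u}(\mathbf s)\,x_{\mathbf u}=\frac{2W_k}{(4N_k)^k}\,\Lambda_H.
$$
By Lemma 2.5, $\mathbf s$ realizes $H$ with margin $W_k/(4N_k)^k$. The bound on the margin follows from
$$
\frac{W_2}{N_2^2}\ge\frac{2^{-t}}{16n}\qquad\text{and}\qquad
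\frac{W_{j+1}}{N_{j+1}^{j+1}}=\frac{1}{5^{j+1}n^{j}}\cdot\frac{W_j}{N_j^j}.
$$
The length is $4nN_k=16ng(5n)^{k-2}$, and $g\le2n/t$. ∎

### 2.3 Pairwise networks

The preceding construction encodes each part of the network several times, which costs a constant factor in length. When $k=2$, we can avoid this loss.

Put $d_{ij}=c_{ij}-c_{ji}$. Call $(\mathbf u,\mathbf u')$ a *matched pair* if the two sequences have the same spike counts, and call $d(\mathbf u)+d(\mathbf u')$ its *contribution*. The following observation is a general form of the step Roth uses to change one edge.

**Lemma 2.8.** *If $(\mathbf u,\mathbf u')$ is a matched pair and $\mathbf s$ is any sequence, then $d(\mathbf u\mathbf s\mathbf u')=d(\mathbf u)+d(\mathbf s)+d(\mathbf u')$.*

*Proof.* Pairs of spikes taken from $\mathbf u$ and $\mathbf s$ add $c_i(\mathbf u)c_j(\mathbf s)-c_j(\mathbf u)c_i(\mathbf s)$ to $d_{ij}$. Pairs from $\mathbf s$ and $\mathbf u'$ add the opposite amount, and pairs from $\mathbf u$ and $\mathbf u'$ add zero in total. ∎

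We can therefore add the contributions of any collection of matched pairs by nesting them.

**Proposition 2.9.** *Let $t\ge6$ be an integer, and let $n\ge t^83^t$ be a multiple of $2t^6$. Every oriented graph on $[n]$ is realized with margin $1/(nt^83^t)$ by a sequence of length at most $n^2/(2t)+25n^2/t^2$.*

*Proof.* Let $a_{il}$ be $1$ if $(i,l)$ is an edge, $-1$ if $(l,i)$ is an edge, and $0$ otherwise. Put
$$
W=\Big\lfloor\frac n{t^83^t}\Big\rfloor,\qquad J=t^23^t.
$$
We will find matched pairs whose contributions sum to $2W[a_{il}]$.

Divide the neurons into $t^4$ *classes* of equal size, and put the classes in some order. Divide each class into *blocks* of size $2t^2$, each block into two *halves* of size $t^2$, and each half into $t$ *groups* of size $t$.

*Step 1: neurons in different classes.* Fix a block $A$, a half $A_1$ of $A$, and a class $B$ later than the class containing $A$. Choose vectors $\theta_m\in\{-1,0,1\}^A$ for $-J\le m\le J$ as follows. The vectors $\theta_1,\dots,\theta_{t3^t}$ list, for each group in $A_1$, all $3^t$ vectors that vanish outside that group. Every other $\theta_m$ is zero.

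Let $\mathbf y=\mathbf y_{-J+1}\cdots\mathbf y_J$, where $\mathbf y_m$ consists of
$$
W\big(2+\theta_m(i)-\theta_{m-1}(i)\big)\ge0
$$
spikes of each $i\in A$, in any order. Call the position just after $\mathbf y_m$ *slot $m$*, and call the start of $\mathbf y$ slot $-J$. Each $i\in A$ spikes $4WJ$ times in $\mathbf y$. Its number of spikes before slot $m$ minus its number after slot $m$ is
$$
2W\big(2m+\theta_m(i)\big).\tag{2.1}
$$

For each $l\in B$, choose $m_1,\dots,m_t\in[t3^t]$, one for each group, such that $\theta_{m_1}(i)+\dots+\theta_{m_t}(i)=a_{il}$ for all $i\in A_1$. Put $m_0=-(m_1+\dots+m_t)$, so that $-J\le m_0<0$ and $\theta_{m_0}=0$. Insert one spike of $l$ in each of the slots $m_0,\dots,m_t$, ordering spikes within a slot arbitrarily. Let $\mathbf u$ be the result of doing this for all $l\in B$. The slot numbers used by $l$ sum to zero, so (2.1) gives
$$
d_{il}(\mathbf u)=\begin{cases}2Wa_{il},&i\in A_1,\\0,&i\in A\setminus A_1.\end{cases}
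$$

Construct $\mathbf y'$ and $\mathbf u'$ in the same way from the other half of $A$. Then $(\mathbf u,\mathbf u')$ and $(\mathbf y^T,\mathbf y'^T)$ are matched pairs. Together they contribute $2Wa_{il}$ on $A\times B$ and zero on $A\times A$. For distinct $l,l'\in B$, both $d_{ll'}(\mathbf u)$ and $d_{ll'}(\mathbf u')$ are sums of $(t+1)^2$ terms $\pm1$. The contribution there is thus even and has absolute value at most $2(t+1)^2$.

Take these matched pairs for all choices of $A$ and $B$. Their total contribution is correct for neurons in different classes. For $i$ and $l$ in one class, it is even and has absolute value at most $\frac n{2t^2}\cdot2(t+1)^2\le2n$. So the amount still to be added is $2f_{il}$, where $f_{il}$ is an integer with $|f_{il}|\le2n$.

*Step 2: neurons in the same class.* Put $V=n/t^2$. For each neuron $i$, start with $i^{2V}$ and number its gaps, including both ends, from $-V$ to $V$. For each $l>i$ in the class of $i$, write $f_{il}$ as a sum of $2t^2$ integers in $[-V,V]$, and for each summand insert a spike of $l$ in the gap with that number. The resulting sequence $\mathbf w$ has $d_{il}(\mathbf w)=2f_{il}$.

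Let $\mathbf w_0$ be $\mathbf w$ with the spikes of $i$ deleted. The matched pair $(\mathbf w,\ i^V\mathbf w_0^Ti^V)$ contributes $2f_{il}$ to each of these pairs $(i,l)$, and zero to every pair not involving $i$. Taking one such matched pair for each $i$ supplies all of the missing amounts.

*Step 3: counting spikes.* Nest all the matched pairs to get a sequence $\mathbf s$ with $d_{il}(\mathbf s)=2Wa_{il}$. Every neuron spikes in $\mathbf s$, by Step 2.

Step 1 inserts $t+1$ spikes for every $t^2$ pairs of neurons that it treats. This accounts for at most $\binom n2(t+1)/t^2$ spikes in all, and at most $n(t+1)/t^2$ spikes of any one neuron. The number of other spikes of a neuron is at most
$$
t^4\cdot16WJ+4V+4t^2\cdot\frac n{t^4}\le\frac{24n}{t^2}.
$$
This gives the stated length. It also gives $c_i(\mathbf s)\le n(t+25)/t^2\le n$, so every edge has skew bias at least $2W/n^2\ge1/(nt^83^t)$. ∎

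## 3. Limits on bias networks

### 3.1 Networks of odd order

To show that a family of sequences misses some network, we will describe its biases by polynomials in few variables. The following theorem then bounds the number of networks that occur.

**Theorem 3.1 (Warren [16]).** *Let $f_1,\dots,f_m$ be real polynomials of degree at most $d$ in $r$ variables, where $d\ge1$ and $m\ge r\ge1$. At most $(4edm/r)^r$ vectors in $\{-1,1\}^m$ occur as $(\operatorname{sign}f_1(y),\dots,\operatorname{sign}f_m(y))$ with $y\in\mathbb R^r$.*

The same bound holds for the number of sets $\{a:f_a(y)>0\}$, even when zeros are allowed. To see this, choose one point $y$ for each set that occurs, and subtract a sufficiently small positive constant from every polynomial.

**Proposition 3.2.** *If $k\ge3$ is odd, then at most $(4e\,k!\,n)^{2n^{k-1}}$ networks on $[n]$ have the form $G_k(\mathbf s)$.*

*Proof.* Since $(1+x_i)(1-x_i)=1$, the coefficient of $x_{\mathbf u}$ in $\Phi(\mathbf s)^{-1}$ is $(-1)^jc_{\mathbf u^T}(\mathbf s)$ when $\mathbf u$ has order $j$. For $\mathbf v$ of order $k$, take the coefficient of $x_{\mathbf v}$ in $\Phi(\mathbf s)\Phi(\mathbf s)^{-1}=1$ and divide by the spike counts. This gives
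$$
\sum_{j=0}^k(-1)^{k-j}\,b_{v_1\cdots v_j}\,b_{v_k\cdots v_{j+1}}=0,
$$
where the empty template has bias $1$. For odd $k$, the terms $j=0$ and $j=k$ sum to $\beta_{\mathbf v}$. Each $\beta_{\mathbf v}$ is therefore a polynomial of degree at most two in the biases of lower order.

There are at most $2n^{k-1}$ such biases, and $G_k(\mathbf s)$ is determined by which of at most $k!\,n^k$ differences $\beta_{\mathbf v}-\beta_{\mathbf u}$ are positive. Apply Theorem 3.1 with $d=2$, $r=2n^{k-1}$, and $m=k!\,n^k$, adding unused variables and repeating polynomials as necessary. ∎

**Example 3.3.** For $k=3$, the identity reads $\beta_{ijl}=b_{ij}-b_{lj}$. Hence $\beta_{142}+\beta_{243}+\beta_{341}=0$, and the orderings $142$, $243$, and $341$ cannot all be more likely than their reverses. In particular, the exception in Theorem 1.6 cannot be removed.

### 3.2 Crowded spikes

For even $k$, the biases of lower order do not determine the order-$k$ skew biases. They come close to doing so if we know them separately on many short windows of time.

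Let $\mathbf s$ be a sequence in which every neuron spikes. Divide $[0,1)$ into consecutive intervals, one for each spike in order, giving each spike of $i$ an interval of length $1/(nc_i)$. Let $X_1,\dots,X_n$ be independent, with $X_i$ uniform on the union of the intervals of $i$. Then
$$
b_{\mathbf v}=\Pr(X_{v_1}<\dots<X_{v_k}),
$$
and the densities of $X_1,\dots,X_n$ sum to $n$ at each point of $[0,1)$.

Fix positive integers $r_1,\dots,r_{k-1}$, each dividing the next. The *level-$h$ cells* are the $r_h$ equal half-open intervals into which $[0,1)$ can be divided.

**Definition 3.4.** A list of $k$ points in $[0,1)$ is *crowded* if, for every $h\in[k-1]$, it meets at most $h$ level-$h$ cells. Otherwise, it *separates at level $h$*, where $h$ is the least level at which it meets more than $h$ cells. For a $k$-set $S$, let $\kappa_S$ be the probability that $(X_i)_{i\in S}$ is crowded.

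**Lemma 3.5.** *We have $\displaystyle\sum_{|S|=k}\kappa_S\le\frac{(k-1)!\,n^k}{r_1\cdots r_{k-1}}$.*

*Proof.* Let $\Omega\subseteq[0,1)^k$ be the set of crowded lists, and let $\phi_i$ be the density of $X_i$. Since $\Omega$ is invariant under permuting coordinates,
$$
k!\sum_S\kappa_S\le\int_\Omega\prod_{a=1}^k\Big(\sum_{i=1}^n\phi_i(z_a)\Big)\,dz=n^k\operatorname{vol}(\Omega).
$$
Sort the points of a crowded list, and consider the $k-1$ gaps between consecutive points. At most $h-1$ gaps have endpoints in different level-$h$ cells. The $h$-th largest gap is therefore at most $1/r_h$.

There are $k!$ ways to order the points and $(k-1)!$ ways to rank the gaps. For each choice, using the smallest point and the gaps as coordinates bounds the volume by $1/(r_1\cdots r_{k-1})$. Hence $\operatorname{vol}(\Omega)\le k!\,(k-1)!/(r_1\cdots r_{k-1})$. ∎

The *local biases* of $\mathbf s$ are the numbers
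$$
y_{h,I,\mathbf u}=\Pr\big(X_{u_1}<\dots<X_{u_j}\text{ and all of these lie in }I\big),
$$
where $h\in[k-1]$, $I$ is a level-$h$ cell, and $\mathbf u$ is a template of order $j$ with $1\le j\le k-h$. Let $y$ be the vector of all local biases.

**Lemma 3.6.** *For each order-$k$ template $\mathbf v$, there is a polynomial $F_{\mathbf v}$ of degree at most $k$, not depending on $\mathbf s$, such that*
$$
0\le b_{\mathbf v}-F_{\mathbf v}(y)\le\kappa_S,
$$
*where $S$ is the set of neurons of $\mathbf v$.*

*Proof.* It suffices to express, as such a polynomial, the probability that $X_{v_1}<\dots<X_{v_k}$ and that these points are not crowded. Split this event first by the level $h$ at which the points separate, and then by the list of level-$h$ cells containing them. Because the partitions are nested, this list of cells determines whether the points separate at level $h$. So the lists that must be considered do not depend on $\mathbf s$.

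Each such list runs from left to right and contains at least $h+1$ different cells. It cuts $\mathbf v$ into at least $h+1$ consecutive pieces, one for each cell, so every piece has order at most $k-h$. By independence, the probability associated with the list is the product of the local biases of these pieces. Let $F_{\mathbf v}$ be the sum of these products. ∎

### 3.3 Counting networks

Put $M=\binom nk\log(k!+1)$, so that there are $e^M$ networks of order $k$. Note that $M\ge(n/k)^k$. We will use the standard fact that an $m$-element set has at most $(em/a)^a$ subsets of size at most $a$, for $0<a\le m$.

The length of a sequence enters only through the finest level. Define the *footprint* of $\mathbf s$ to be the set of pairs $(I,i)$ such that $I$ is a level-$(k-1)$ cell and $\Pr(X_i\in I)>0$. If $\mathbf s$ has length $\ell$, then the spike intervals and these cells together cut $[0,1)$ into at most $\ell+r_{k-1}$ pieces. The footprint thus has at most $\ell+r_{k-1}$ elements.

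**Lemma 3.7.** *For each $k\ge2$ and $\delta>0$, there is an $\eta\in(0,1/4)$ with the following property. Let $n\ge\max\{k,1/\eta\}$ and $\epsilon>0$, and put*
$$
D=\Big\lceil\frac{2\,k!}{\eta^k\epsilon\, n^{\binom k2}}\Big\rceil,\qquad r_h=\lceil\eta n\rceil n^{h-1}\quad(h\le k-2),\qquad r_{k-1}=D\lceil\eta n\rceil n^{k-2}.
$$
*If $Z$ is a set of at most $2\eta n^k$ pairs, then the sequences with footprint contained in $Z$ realize at most $e^{\delta M}$ networks with margin $\epsilon$.*

*Proof.* At each level $h\le k-2$, there are at most $r_h\cdot2n^{k-h}\le4\eta n^k$ local biases. At level $k-1$, those not indexed by $Z$ vanish. We may therefore regard the $F_{\mathbf v}$ as polynomials in $r=\lfloor4k\eta n^k\rfloor$ variables. For distinct orderings $\mathbf v,\mathbf u$ of one $k$-set, define
$$
f_{\mathbf v,\mathbf u}=(F_{\mathbf v}-F_{\mathbf v^T})-(F_{\mathbf u}-F_{\mathbf u^T})-\epsilon.
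$$
Let $H'(y)$ be the set of templates $\mathbf v$ with $f_{\mathbf v,\mathbf u}(y)>0$ for all such $\mathbf u$. By Theorem 3.1 with $d=k$ and $m=k!\,n^k$, the number of possible sets $H'(y)$ is at most
$$
(4ekm/r)^r\le(e\,k!/\eta)^{4k\eta n^k}.
$$

Suppose that a sequence with local biases $y$ realizes $H$ with margin $\epsilon$, and let $S$ be a $k$-set with $\kappa_S<\epsilon/2$. For orderings of $S$, Lemma 3.6 gives
$$
\big|f_{\mathbf v,\mathbf u}(y)-(\beta_{\mathbf v}-\beta_{\mathbf u}-\epsilon)\big|\le2\kappa_S<\epsilon.
$$
If $\mathbf v\in H$, then $\beta_{\mathbf v}-\beta_{\mathbf u}\ge2\epsilon$ for every $\mathbf u\ne\mathbf v$, so $\mathbf v\in H'(y)$. If $\mathbf v\notin H$, then $\beta_{\mathbf v}-\beta_{\mathbf u}\le0$ for some $\mathbf u\ne\mathbf v$, so $\mathbf v\notin H'(y)$. Thus $H$ and $H'(y)$ agree on $S$.

Since $r_1\cdots r_{k-1}\ge D\eta^{k-1}n^{\binom k2}$, Lemma 3.5 shows that the number of sets with $\kappa_S\ge\epsilon/2$ is at most
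$$
\frac2\epsilon\cdot\frac{(k-1)!\,n^k}{D\eta^{k-1}n^{\binom k2}}\le\eta n^k.
$$
The set $H'(y)$ contains at most one ordering of each $k$-set, because $f_{\mathbf v,\mathbf u}+f_{\mathbf u,\mathbf v}<0$. Hence $H$ and $H'(y)$ differ in at most $2\eta n^k$ templates, out of at most $n^k$. The number of possible networks $H$ is therefore at most
$$
(e\,k!/\eta)^{4k\eta n^k}\,\big(e/(2\eta)\big)^{2\eta n^k}.
$$
This is at most $e^{\delta M}$ when $\eta$ is small enough in terms of $k$ and $\delta$. ∎

**Proposition 3.8.** *Fix $k\ge2$.*

1. *There is a constant $K$ such that $\ell_k(n,\epsilon)=\infty$ whenever $n\ge K$ and $\epsilon\ge Kn^{-\binom k2}$.*
2. *As $R\to\infty$, we have $\ell_k(n,\epsilon)\ge(1-o(1))\,M/\log R$, uniformly in $n$ and $\epsilon$.*

*Proof.* For part 1, use Lemma 3.7 with $\delta=1/2$. If $K$ is large, then $D=1$, and there are only $nr_{k-1}\le2\eta n^k$ pairs $(I,i)$. Let $Z$ contain all of them. Then sequences of all lengths together realize at most $e^{M/2}$ of the $e^M$ networks with margin $\epsilon$.

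For part 2, recall that $n\ge R$. There are at most $(n+1)^\ell$ sequences of length at most $\ell$, so $\ell_k(n,\epsilon)\ge M/\log(n+1)$. This settles the case $R\ge n/\log^2n$.

Now let $R<n/\log^2n$, so that $\epsilon>0$ and $R=1/(\epsilon n^{\binom k2})$. Fix $0<\delta<1/3$ and use the parameters of Lemma 3.7. Implied constants below may depend on $k$ and $\delta$. We have $D=O(R)$, and so
$$
r_{k-1}=O(Rn^{k-1})=O(n^k/\log^2n)=o(M/\log R).
$$
For large $R$, a sequence of length at most $(1-3\delta)M/\log R$ therefore has a footprint of size at most
$$
a=(1-2\delta)M/\log R\le\eta n^k.
$$
The number of such footprints is at most
$$
(enr_{k-1}/a)^a=\big(O(R\log R)\big)^a=e^{(1-2\delta+o(1))M}.
$$
By Lemma 3.7, each footprint accounts for at most $e^{\delta M}$ networks. For large $R$ the total is less than $e^M$, so $\ell_k(n,\epsilon)>(1-3\delta)M/\log R$. Since $\delta$ was arbitrary, part 2 follows. ∎

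The same proof applies if we count only networks that order every $k$-set, with $k!$ in place of $k!+1$ in the definition of $M$. The orders of magnitude are thus unaffected by the exact ties required in Definition 1.2.

We can now match these bounds with the constructions of Section 2.

*Proof of Theorem 1.4.* Proposition 2.7 with $t=1$ shows that every network is possible. Proposition 3.8 gives part 1 and the lower bound of part 2, since the hypotheses of part 2 imply $R\ge K$.

For the upper bound, take $K\ge\max\{4,\gamma^{-2}\}$ and $t=\lfloor\frac12\log_2R\rfloor$. Then $t\ge1$ and $t2^t\le4^t\le R\le n$. Proposition 2.7 gives sequences of length $O(n^k/\log R)$ with margin at least
$$
\gamma R^{-1/2}n^{-\binom k2}\ge R^{-1}n^{-\binom k2}\ge\epsilon.
$$
Enlarging $K$ to absorb the implied constant gives the result. ∎

*Proof of Theorem 1.5.* Here $M=\binom n2\log3$, so the lower bound is Proposition 3.8(2).

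For the upper bound, let $t$ be the largest integer with $2t^83^t\le R$. Then $t=(1+o(1))\log_3R$. Add isolated vertices to the given graph until the number of vertices $n'$ is a multiple of $2t^6$. Since $2t^6\le n/3^t$, we have $n'=(1+o(1))n$ and $n'\le2n$.

Proposition 2.9 gives a sequence of length at most $(1+o(1))n^2/(2t)$ with margin
$$
\frac1{n't^83^t}\ge\frac1{nR}\ge\epsilon.
$$
Deleting the spikes of the added neurons changes none of the remaining biases. ∎

## 4. Most likely orderings

In Proposition 2.7, we changed part of the palindrome $\mathbf q\mathbf q^T$, in which every ordering is tied with its reverse. To control the probability biases, we start instead from a sequence in which all orderings are tied.

**Definition 4.1.** A sequence is *$j$-fair* if, for each $h\le j$, all templates of order $h$ occur in it equally often as subsequences.

A concatenation of $j$-fair sequences is $j$-fair. Replacing every spike by a run of $m$ copies also preserves $j$-fairness, since it multiplies the order-$h$ counts by $m^h$. The next lemma uses the symmetrization argument of [11, Lemma 2.10].

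**Lemma 4.2.** *For each $k\le n$, every sequence is a prefix of a $k$-fair sequence.*

*Proof.* Every sequence is $0$-fair. Given a $j$-fair sequence with $j<n$, concatenate its $n!$ relabelings, beginning with the sequence itself. The result is $j$-fair. Now consider a template of order $j+1$. The number of its occurrences that lie within one relabeling is independent of the template, by symmetry. The number of its other occurrences is a sum of products of counts of order at most $j$, and so is also independent of the template. The result is therefore $(j+1)$-fair, and we can iterate. ∎

*Proof of Theorem 1.6.* For $2\le k\le n$, let $H_k=\{\mathbf v_S:|S|=k\}$. Take $\mathbf p_k$ and $\mathbf q_k$ from Lemma 2.6 for this network, with $t=1$. By Lemma 4.2, choose $\mathbf y_k$ such that $\mathbf q_k\mathbf y_k$ is $k$-fair.

If $\mathbf z$ is any $k$-fair sequence, then $\mathbf z\mathbf q_k\mathbf y_k$ is $k$-fair, and in $\mathcal A_k$ we have
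$$
\Phi(\mathbf z\mathbf p_k\mathbf y_k)=\Phi(\mathbf z\mathbf q_k\mathbf y_k)+W_k\Lambda_{H_k}.
$$
Thus $\mathbf z\mathbf p_k\mathbf y_k$ is $(k-1)$-fair. By Lemma 2.5, it satisfies all of the required inequalities for sets of size $k$.

By downward induction on $k$, we construct a $(k-1)$-fair sequence $\mathbf s_k$ satisfying the required inequalities for all sets of size at least $k$. Begin with $\mathbf s_n=\mathbf p_n\mathbf y_n$. Given $\mathbf s_{k+1}$, form $\mathbf z$ by replacing each of its spikes with a run of $m$ copies, and put $\mathbf s_k=\mathbf z\mathbf p_k\mathbf y_k$. Since $\mathbf z$ is $k$-fair, the preceding paragraph gives both the fairness of $\mathbf s_k$ and the inequalities for sets of size $k$.

For any template $\mathbf u$ of order $h$,
$$
c_{\mathbf u}(\mathbf s_k)=m^hc_{\mathbf u}(\mathbf s_{k+1})+O(m^{h-1})\qquad(m\to\infty).
$$
Hence $b_{\mathbf u}(\mathbf s_k)\to b_{\mathbf u}(\mathbf s_{k+1})$, and the strict inequalities for larger sets persist when $m$ is large. The sequence $\mathbf s_2$ has all of the required properties. ∎

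This proof produces very long sequences and very weak preferences. We have not determined the optimal bounds in this setting.

**Question 4.3.** For fixed even $k\ge4$, what are the optimal margin and length for prescribing the most likely ordering of every $k$-set?
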